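\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mom}[1]{\langle #1\rangle}

\title{The Price of Lossless Distributed Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a distributed estimator lossless if the average of its $m$ local estimates equals the centralized Kalman estimate at every instant. This paper determines what that property costs the individual sensors. We consider a Linear Time-Invariant (LTI) Gaussian plant, scalar sensors with independent noises, and a connected undirected graph on which information travels one hop per sample. We derive the optimal lossless estimator among all linear and nonlinear ones. For identical sensors, its mean square error is at most $(m+1)^2/(4m)$ times that of the best unconstrained distributed estimator, and this factor is attained on every graph. For nonzero sensors that are not identical up to scaling, the ratio is unbounded over plants. If identical sensors have unit noise and the Kalman filter estimates their noiseless output with error $g/m$, then the optimal lossless error lies between $g/m+(1-1/m)g^2$ and $g/m+g^2(\frac12\ln\frac1g+41)$ for every plant and graph. The lower bound and the coefficient $\frac12$ are sharp. Finally, for identical sensors and under a nondegeneracy condition, linear synchronization protocols can reach the optimum exactly when the graph is distance-regular.
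\end{abstract}

\section{Introduction}
Sensor networks are often asked to track a dynamical system without a fusion center. For LTI Gaussian systems the benchmark is the centralized Kalman filter \cite{anderson}, and many algorithms approximate it by combining local filtering with consensus on estimates, measurements or densities \cite{olfati,battistelli}.

One line of work reproduces the Kalman filter exactly. Mo and Garone \cite{mo} and Marelli \textit{et al.} \cite{marelli} write it as a combination of filters that each use one sensor. Yan \textit{et al.} \cite{yan} join such a decomposition to a synchronization algorithm with one exchange per sample. They prove that the average of the local estimates always equals the Kalman estimate. Under a condition relating the plant to the Laplacian spectrum, they also show that the local errors are bounded and compute their covariance. The event-triggered estimator of \cite{yan2} has the same average and uses shorter messages. We call any estimator with this average \emph{lossless}.

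However, no sensor holds the average. This leads to the question studied here: \emph{how accurate can the local estimates be, given that their average must be the Kalman estimate?} There is a simple reason to expect a cost. The newest sample of a sensor is known to that sensor alone. To enter the average with the right weight, it must enter the local estimate with $m$ times that weight, and so must its noise.

To our knowledge, neither the optimal lossless estimator nor the cost of the constraint has been determined. The works \cite{marelli,yan,yan2} analyze particular algorithms. For a scalar random walk, Carli \textit{et al.} \cite{carli} optimize the gain and weights of a first-order consensus filter, and find that the best gain generally differs from the centralized one. The limits in \cite{bamieh} concern local linear feedback on lattices. Algorithm-independent limits are obtained in \cite{monnoyer} for averaging in open networks and in \cite{carpentiero} for decision making, by giving each agent all the data that can reach it. We use the same device, but losslessness couples the agents, so their problems no longer separate. In forecasting, it is known that overweighting private signals can improve an average forecast \cite{lichtendahl}, and that equilibrium forecasts in certain games are optimal forecasts for modified signal precisions \cite{huo}.

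For sensors with independent noises and one hop of communication per sample, our contributions are as follows.

1) We find the optimal lossless estimator for every plant and connected graph. It can be run with messages of size $m$ and needs no spectral condition. Its error is bounded on both sides in terms of the sizes of the balls of the graph. For a plant with spectral radius above one, the normalized output error has a positive floor that depends on neither the sensors nor the graph. (Theorems~\ref{thm:opt} and \ref{thm:ball}, Corollary~\ref{cor:floor})

2) We determine the worst-case ratio between the optimal errors with and without the constraint. On every graph it is $(m+1)^2/(4m)$ for identical sensors, and infinite for any other nonzero sensors. (Theorem~\ref{thm:price})

3) For identical sensors, the excess output error is the square of the normalized Kalman gain, up to a logarithmic factor whose worst-case coefficient we find. If process noise enters the output directly, a large lossless network is less accurate than one isolated sensor. (Theorem~\ref{thm:square}, Corollary~\ref{cor:size})

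4) For identical sensors and a nondegenerate filter, the optimum can be reached by linear synchronization if and only if the graph is distance-regular. On rings, the excess error of the algorithm in \cite{yan} can exceed the optimal one by an unbounded factor. (Theorem~\ref{thm:sync}, Section~\ref{sec:ring})

\textit{Notations}: For a random vector $z$, we write $\mom{z}\triangleq\E[zz^T]$. Inequalities between symmetric matrices are in the semidefinite order. The spectral norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. The all-ones vector is $\one$.

Section~\ref{sec:form} states the problem and Section~\ref{sec:opt} solves it. Section~\ref{sec:price} derives the sharp bounds on the cost. Section~\ref{sec:ext} treats synchronization protocols and two variants of the model. Examples and conclusions follow in Sections~\ref{sec:num} and \ref{sec:con}.

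\section{Problem Formulation}\label{sec:form}
Consider a plant observed by $m\ge2$ sensors:
\begin{equation}
\begin{split}
x(k+1)&=Ax(k)+w(k),\\
y_i(k)&=C_ix(k)+v_i(k),\quad i=1,\dots,m,
\end{split}
\end{equation}
where $x(k)\in\mathbb{R}^n$ and $y_i(k)\in\mathbb{R}$. The noises $w(k)\sim\mathcal N(0,Q)$ and $v_i(k)\sim\mathcal N(0,1)$ are independent of each other, over time, and of $x(0)$. Any positive noise variances reduce to this case by rescaling $y_i$. Let $y(k)$, $v(k)$ and $C$ be the stacked quantities.

The sensors are \emph{identical} if, after this normalization, all $C_i$ agree up to sign. In that case we change signs so that $C_i=c$ for all $i$.

\subsection{Preliminaries: the centralized Kalman filter}
\begin{assumption}\label{ass}
There is $P\ge0$ such that
\begin{gather*}
\Pi=APA^T+Q,\quad K=\Pi C^T(C\Pi C^T+I)^{-1},\\
P=(I-KC)\Pi,
\end{gather*}
and $\Phi\triangleq A-KCA$ is Schur stable.
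\end{assumption}
This is assumed throughout. It holds, for instance, if $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable \cite{anderson}. As in \cite{yan}, the filter starts in steady state. That is, $x(0)\sim\mathcal N(0,P)$, $\hat x(0)=0$, and
\begin{equation}\label{eq:kf}
\hat x(k+1)=\Phi\hat x(k)+Ky(k+1).
\end{equation}
The error $\hat x(k)-x(k)$ then has covariance $P$ and is independent of $y(1),\dots,y(k)$. We denote the columns of $K$ by $K_j$ and use the standard relations
\begin{equation}\label{eq:joseph}
K=PC^T,\qquad P\ge\Phi P\Phi^T+KK^T.
\end{equation}

\subsection{Lossless estimators}
The sensors are the vertices of a connected undirected graph $\mathcal G$ with hop distance $d(i,j)$ and diameter $D$. Let $\mathcal B_i(t)\triangleq\{j:d(i,j)\le t\}$ and $b_i(t)\triangleq|\mathcal B_i(t)|$. A message sent at time $k$ is used by the neighbors at time $k+1$. The data that can influence sensor $i$ at time $k$ are therefore
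\begin{equation*}
\mathcal Y_i(k)\triangleq\{y_j(s):1\le j\le m,\ 1\le s\le k-d(i,j)\}.
\end{equation*}
A \emph{distributed estimator} is any family of square-integrable functions $\breve x_i(k)$ of $\mathcal Y_i(k)$. It is \emph{lossless} if
\begin{equation}\label{eq:lossless}
\frac1m\sum_{i=1}^m\breve x_i(k)=\hat x(k)\quad\text{for all }k.
\end{equation}
The estimators of \cite{yan,yan2} belong to this class. Performance is measured by
\begin{equation}\label{eq:W}
\begin{split}
W(k)&\triangleq\frac1m\sum_i\mom{\breve x_i(k)-x(k)}\\
&=P+\frac1m\sum_i\mom{\breve x_i(k)-\hat x(k)}.
\end{split}
\end{equation}
We fix $k\ge D$ and omit it when no confusion arises.

Two estimators that ignore \eqref{eq:lossless} serve as references. The best one is $\E[x\mid\mathcal Y_i]$. Its error covariance is denoted by $W_i^\circ$, and the average over $i$ by $W^\circ$. The second simply waits for all the data: every sensor outputs $\tilde x\triangleq A^D\hat x(k-D)$, with error covariance $W^{\rm d}$.

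\section{Optimal Lossless Estimator}\label{sec:opt}
\subsection{Reduction to a finite window}
All sensors know $\mathcal Y_0\triangleq\{y(s):1\le s\le k-D\}$. For $0\le t<D$, define the residual of age $t$ by
\begin{equation}
r_j(t)\triangleq y_j(k-t)-C_jA^{D-t}\hat x(k-D).
\end{equation}
Stack these in $r\in\mathbb{R}^{mD}$, indexed by the pairs $(j,t)$. Let $H$ be the matrix whose column $(j,t)$ is $\Phi^tK_j$, and let $E_i$ be the matrix that selects the entries with $d(i,j)\le t$.

\begin{lemma}\label{lem:window}
The vector $r$ is zero-mean Gaussian and independent of $\mathcal Y_0$. Its covariance $\Sigma$ does not depend on $k$ and satisfies $\Sigma\ge I$. Knowing $\mathcal Y_i$ is equivalent to knowing $(\mathcal Y_0,E_ir)$, and
\begin{equation}\label{eq:window}
\hat x=\tilde x+Hr.
\end{equation}
\end{lemma}
\begin{proof}
We have $r_j(t)=C_je(t)+v_j(k-t)$, where
\begin{equation}\label{eq:e}
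e(t)\triangleq x(k-t)-A^{D-t}\hat x(k-D).
\end{equation}
The vectors $e(t)$ are fixed linear functions of the Kalman error at time $k-D$ and of $w(k-D),\dots,w(k-1)$. Hence these vectors, the measurement noises in the window, and $\mathcal Y_0$ form three independent families. This proves the claims on $r$ and $\Sigma$. The claim on $\mathcal Y_i$ holds because $\hat x(k-D)$ is a function of $\mathcal Y_0$. Finally, \eqref{eq:kf} gives
\[
\hat x=\Phi^D\hat x(k-D)+\sum_{t<D}\Phi^tKy(k-t).
\]
Subtracting the conditional expectation given $\mathcal Y_0$ yields \eqref{eq:window}.
\end{proof}

Define
\begin{equation}
\Omega_i\triangleq E_i^T(E_i\Sigma E_i^T)^{-1}E_i,\qquad
\Omega\triangleq\frac1m\sum_i\Omega_i.
\end{equation}
Every entry of $r$ is selected by some $E_i$, so $\Omega>0$. Moreover, $\E[r\mid\mathcal Y_i]=\Sigma\Omega_ir$ and $\Omega_i\Sigma\Omega_i=\Omega_i$. It follows that
\begin{equation}\label{eq:refs}
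\begin{split}
W^\circ&=P+H(\Sigma-\Sigma\Omega\Sigma)H^T,\\
W^{\rm d}&=P+H\Sigma H^T.
\end{split}
\end{equation}

\subsection{Description of the estimator}
For $k\ge D$, let sensor $i$ output\footnote{For $k<D$ it may output $m\sum_{t<k}\Phi^tK_iy_i(k-t)$, which satisfies \eqref{eq:lossless}.}
\begin{equation}\label{eq:opt}
x_i^*\triangleq\tilde x+H\Omega^{-1}\Omega_ir.
\end{equation}
This uses $r$ only through $E_ir$. The gains are computed off-line from the model and the graph. Algorithm~\ref{alg} implements \eqref{eq:opt} with messages of size $m$.

\begin{algorithm}
1:\: Measure $y_i(k)$. For each $j\ne i$, read $y_j(k-d(i,j))$ from the last message of a neighbor on a shortest path to $j$.\\
2:\: Compute $\hat x(k-D)$ by \eqref{eq:kf} and form $E_ir$.\\
3:\: Output \eqref{eq:opt}.\\
4:\: Broadcast $y_j(k-d(i,j))$, $j=1,\dots,m$.
\caption{Optimal lossless estimator at sensor $i$}\label{alg}
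\end{algorithm}

\subsection{Performance analysis}
Optimality follows from an orthogonality argument of the kind used in team theory \cite{radner}.

\begin{theorem}\label{thm:opt}
The estimator \eqref{eq:opt} is lossless, and its error covariance \eqref{eq:W} is
\begin{equation}\label{eq:Wstar}
W^*=P+H(\Omega^{-1}-\Sigma)H^T.
\end{equation}
Every lossless estimator satisfies, at every $k\ge D$,
\begin{equation}\label{eq:pyth}
W=W^*+\frac1m\sum_i\mom{\breve x_i-x_i^*}.
\end{equation}
Thus $W\ge W^*$, with equality only if $\breve x_i=x_i^*$ almost surely for all $i$.
\end{theorem}
\begin{proof}
The average of \eqref{eq:opt} is $\tilde x+Hr=\hat x$. Consequently,
\begin{align*}
\frac1m\sum_i\mom{x_i^*-\hat x}
&=\frac1m\sum_i\mom{x_i^*-\tilde x}-\mom{Hr}\\
&=H\Omega^{-1}H^T-H\Sigma H^T,
\end{align*}
which gives \eqref{eq:Wstar}. Next, all sensors estimate one common target:
\begin{equation}\label{eq:zeta}
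x_i^*=\E[\zeta\mid\mathcal Y_i],\qquad
\zeta\triangleq\tilde x+H\Omega^{-1}\Sigma^{-1}r.
\end{equation}
For any lossless estimator, $\delta_i\triangleq\breve x_i-x_i^*$ is a function of $\mathcal Y_i$ and $\sum_i\delta_i=0$. Hence
\[
\sum_i\E[(x_i^*-x)\delta_i^T]=\sum_i\E[(\zeta-x)\delta_i^T]=0,
\]
and \eqref{eq:pyth} follows by expanding \eqref{eq:W}.
\end{proof}

The next result displays the role of the graph. Its upper bound uses inverse-probability weights, as in survey sampling \cite{horvitz}.

\begin{theorem}\label{thm:ball}
It holds that $P+B\le W^*\le P+\|\Sigma\|B$, where
\begin{equation}\label{eq:B}
B\triangleq\sum_{j=1}^m\sum_{t=0}^{D-1}\Big(\frac{m}{b_j(t)}-1\Big)(\Phi^tK_j)(\Phi^tK_j)^T.
\end{equation}
\end{theorem}
\begin{proof}
Consider estimators $\tilde x+G_ir$ such that the $G_i$ average to $H$ and column $(j,t)$ of $G_i$ vanishes for $i\notin\mathcal B_j(t)$. They are lossless, and \eqref{eq:opt} is one of them. For each of them, $W-P$ is the average of $(G_i-H)\Sigma(G_i-H)^T$. It therefore lies between $V$ and $\|\Sigma\|V$, where
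\[
V\triangleq\frac1m\sum_i(G_i-H)(G_i-H)^T.
\]
Fix $(j,t)$ and put $b=b_j(t)$. Let $\eta_i$ and $\eta$ be the corresponding columns of $G_i$ and $H$. Their contribution to $V$ is
\[
\Big(\frac mb-1\Big)\eta\eta^T+\frac1m\sum_{i\in\mathcal B_j(t)}\Big(\eta_i-\frac mb\eta\Big)\Big(\eta_i-\frac mb\eta\Big)^T.
\]
Hence $V\ge B$, which proves the lower bound. The choice $\eta_i=(m/b)\eta$ on each ball gives $V=B$, and the upper bound follows from Theorem~\ref{thm:opt}.
\end{proof}

To compare errors with the sensor noise, define the optimal output error and the normalized Kalman gain by
\begin{equation}
\varepsilon^*\triangleq\frac1m\tr(CW^*C^T),\qquad g\triangleq\|CK\|=\|CPC^T\|.
\end{equation}
Since $I-CK=(I+C\Pi C^T)^{-1}$, we have $g<1$. The output error of the Kalman filter, $\tr(CPC^T)/m$, is thus at most $n/m$. A lossless estimator need not share this decay.

\begin{corollary}\label{cor:floor}
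On every graph, $W^*\ge P+(m-1)KK^T$ and
\begin{equation}\label{eq:floor}
\varepsilon^*\ge\frac gm+\Big(1-\frac1m\Big)g^2\ge g^2.
\end{equation}
If $\rho(A)>1$, then $\varepsilon^*\ge(1-\rho(A)^{-2})^2$ for any number and choice of sensors.
\end{corollary}
\begin{proof}
The terms $t=0$ of \eqref{eq:B} give the first claim. Then \eqref{eq:floor} follows from $CKK^TC^T=(CPC^T)^2$. Since $1-g=(1+\|C\Pi C^T\|)^{-1}$,
\begin{align*}
P&=\Pi^{1/2}(I+\Pi^{1/2}C^TC\Pi^{1/2})^{-1}\Pi^{1/2}\\
&\ge(1-g)\Pi\ge(1-g)APA^T.
\end{align*}
Let $u^HA=\lambda u^H$ with $u\neq0$ and $|\lambda|=\rho(A)>1$. If $Pu=0$, then $u^HK=0$ and $\lambda$ is an eigenvalue of $\Phi$, which is impossible. So $u^HPu>0$, and the last display gives $1\ge(1-g)|\lambda|^2$.
\end{proof}

The two bounds in Theorem~\ref{thm:ball} agree to first order when a continuous-time model is sampled with a short period $T_s$.

\begin{corollary}\label{cor:fast}
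Fix $\mathcal G$. Suppose that $C=\sqrt{T_s}\,\bar C$ and that $A\to I$, $Q\to0$, $P\to\bar P$ as $T_s\to0$. Then each of $W^\circ$, $W^{\rm d}$ and $W^*$ equals
\[
P+T_s\sum_j\tau_j\bar P\bar C_j^T\bar C_j\bar P+o(T_s),
\]
where $\tau_j$ is, respectively,
\[
\frac1m\sum_id(i,j),\qquad D,\qquad\sum_{t<D}\Big(\frac m{b_j(t)}-1\Big).
\]
\end{corollary}
\begin{proof}
Here $\Phi\to I$ and $\Sigma\to I$, so $\Omega$ tends to the diagonal matrix with entries $b_j(t)/m$. Column $(j,t)$ of $H/\sqrt{T_s}$ tends to $\bar P\bar C_j^T$. Apply \eqref{eq:refs} and Theorem~\ref{thm:ball}, noting that $\sum_{t<D}(m-b_j(t))=\sum_id(i,j)$.
\end{proof}

\begin{remark}
The third value of $\tau_j$ is at least $m-1\ge D$. In this regime losslessness costs as much as a delay of $m-1$ samples or more, even on the complete graph. To first order, no lossless estimator is better than waiting for all the data.
\end{remark}

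\section{The Price of Losslessness}\label{sec:price}
\subsection{Mixing estimators for identical sensors}
Suppose that $C_i=c$ for all $i$. Then $K_j=Pc^T$, $g=mcPc^T$ and $\varepsilon^*=cW^*c^T$. Put $\varphi_t\triangleq m\Phi^tPc^T$.

Call $M_0,\dots,M_{D-1}\in\mathbb{R}^{m\times m}$ \emph{mixing matrices} if $M_t\one=M_t^T\one=\one$ and $M_t(i,j)=0$ whenever $d(i,j)>t$. Negative entries are allowed. They define the estimator
\begin{equation}\label{eq:mix}
\breve x_i=\tilde x+\sum_{t<D}\varphi_t\sum_jM_t(i,j)r_j(t).
\end{equation}
The graph is \emph{ball-regular} if $b_i(t)=b(t)$ for all $i$ and $t$. Rings, tori and all other vertex-transitive graphs are examples.

\begin{lemma}\label{lem:mix}
For identical sensors, \eqref{eq:mix} is lossless and
\begin{equation}\label{eq:mixW}
W=P+\frac1m\sum_{t<D}(\|M_t\|_F^2-1)\varphi_t\varphi_t^T.
\end{equation}
On a ball-regular graph, it is optimal if $M_t(i,j)=1/b(t)$ for all $j\in\mathcal B_i(t)$.
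\end{lemma}
\begin{proof}
The column sums and \eqref{eq:window} give losslessness. The row sums cancel the signal, which is common to all sensors, and leave
\[
\breve x_i-\hat x=\sum_{t<D}\varphi_t\sum_j\Big(M_t(i,j)-\frac1m\Big)v_j(k-t).
\]
This gives \eqref{eq:mixW}. For the stated choice, $\|M_t\|_F^2=m/b(t)$, so $W=P+B$ and Theorem~\ref{thm:ball} applies.
\end{proof}

\subsection{The worst-case ratio}
For a graph $\mathcal G$ and a sensing matrix $C$, define
\[
\kappa(\mathcal G,C)\triangleq\sup_{A,Q}\frac{\tr W^*}{\tr W^\circ},
\]
where the supremum is over plants that satisfy Assumption~\ref{ass} and have $W^\circ\ne0$. Both estimators have access to the same data, so $\kappa$ measures the cost of \eqref{eq:lossless} alone.

\begin{theorem}\label{thm:price}
Suppose that no $C_i$ is zero. On every connected graph,
\[
\kappa(\mathcal G,C)=\begin{cases}\dfrac{(m+1)^2}{4m},&\text{for identical sensors},\\[2mm]\infty,&\text{otherwise}.\end{cases}
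\]
Moreover, for identical sensors and any plant, there is a lossless estimator with
\begin{equation}\label{eq:nodewise}
\mom{\breve x_i-x}\le\frac{(m+1)^2}{4m}W_i^\circ\quad\text{for every }i.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

\begin{remark}
In the estimator behind \eqref{eq:nodewise}, each sensor evaluates the centralized Kalman estimate after replacing every measurement it has not yet received by its own measurement of the same age. This is a weighted least squares estimate whose weights are wrong by factors between $1$ and $m$. The constant $(m+1)^2/(4m)$ is the classical Kantorovich bound for such estimates \cite{tukey,marshall}. Theorem~\ref{thm:price} shows that no lossless estimator has a better guarantee, on any graph.
\end{remark}

\subsection{A square law}
We now show that for identical sensors the floor \eqref{eq:floor} is nearly attained for every plant and graph. This takes one lemma on the plant and one on the graph. The first is a state-space counterpart of Rogosinski's coefficient inequality \cite{rogosinski}.

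\begin{lemma}\label{lem:h}
For identical sensors, $h_t\triangleq c\varphi_t$ satisfies $h_0=g$ and $|h_t|\le g$. For all $\alpha_0\ge\dots\ge\alpha_{D-1}\ge0$,
\begin{equation}\label{eq:h}
\sum_{t<D}\alpha_th_t^2\le g^2\sum_{t<D}\alpha_t(1-g)^t.
\end{equation}
\end{lemma}
\begin{proof}
Let $p_t=mc\Phi^tP(\Phi^t)^Tc^T$ and $\sigma_t=\sum_{s<t}h_s^2$. Then $p_0=h_0=g$. Since $KK^T=mPc^TcP$, \eqref{eq:joseph} gives $p_t-p_{t+1}\ge h_t^2$, so $p_t\le g-\sigma_t$. By the Cauchy--Schwarz inequality,
\[
h_t^2\le gp_t\le g(g-\sigma_t).
\]
Thus $|h_t|\le g$ and $g-\sigma_{t+1}\ge(1-g)(g-\sigma_t)$. By induction,
\[
\sigma_t\le g-g(1-g)^t=g^2\sum_{s<t}(1-g)^s.
\]
Summation by parts yields \eqref{eq:h}.
\end{proof}

On a ring, averaging over balls gives $\|M_t\|_F^2=m/(2t+1)$. On an irregular graph, such averages need not have unit column sums. Nevertheless, after summing over $t$, no graph is much worse than the ring.

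\begin{lemma}\label{lem:graph}
Every connected graph has mixing matrices with
\[
\|M_t\|_F^2\le\frac m{2t+1}+\nu_t,\qquad\nu_t\ge0,\quad\sum_{t<D}\nu_t\le40m.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\begin{theorem}\label{thm:square}
Suppose that the sensors are identical and $g>0$. Let $\Lambda\triangleq\min\{D,1/g\}$.
\begin{enumerate}
\item For every plant and connected graph,
\begin{equation}\label{eq:square}
1-\frac1m\le\frac{\varepsilon^*-g/m}{g^2}\le\frac12\ln\Lambda+41.
\end{equation}
\item On a ball-regular graph,
\begin{equation}\label{eq:regular}
\begin{split}
\varepsilon^*-\frac gm&=\sum_{t<D}h_t^2\Big(\frac1{b(t)}-\frac1m\Big)\\
&\le g^2\sum_{t<D}(1-g)^t\Big(\frac1{b(t)}-\frac1m\Big).
\end{split}
\end{equation}
\item For each $g\in(0,1)$, a scalar plant with $A=0$ attains the lower bound in \eqref{eq:square} on every graph. The scalar plant with $Q=0$ and $A=(1-g)^{-1/2}$ attains the bound in \eqref{eq:regular}. For this plant on a ring, the ratio in \eqref{eq:square} is at least $\frac12\ln\Lambda-1$.
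\end{enumerate}
\end{theorem}
\begin{proof}
1) The lower bound is \eqref{eq:floor}. Lemmas~\ref{lem:mix}--\ref{lem:graph} give
\[
\varepsilon^*-\frac gm\le\sum_{t<D}\frac{h_t^2}{2t+1}+40g^2\le g^2\sum_{t<D}\frac{(1-g)^t}{2t+1}+40g^2.
\]
In the last sum, the term $t=0$ equals $1$. The remaining terms add up to at most $\sum_{t\ge1}(1-g)^t/(2t)=\frac12\ln\frac1g$. They also add up to at most $\frac12\ln D$, because $\frac1{2t+1}\le\frac12\ln\frac{t+1}t$.

2) Apply Lemma~\ref{lem:mix}, and then \eqref{eq:h} with $\alpha_t=1/b(t)-1/m$.

3) Take $c=1$. If $A=0$ and $mQ=g/(1-g)$, then $mP=g$ and $h_t=0$ for $t\ge1$. The choice $M_t=I$ in \eqref{eq:mixW} attains the lower bound.

For the second plant, Assumption~\ref{ass} holds with $P=g/m$ and $\Phi=\sqrt{1-g}$, so $h_t^2=g^2(1-g)^t$. On a ring, $b(t)=2t+1$ for $t<D=\lfloor m/2\rfloor$. Keep the first $N=\lceil\Lambda\rceil\le D$ terms of \eqref{eq:regular}. The ratio is then at least
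\[
\sum_{t<N}\frac{1-gt}{2t+1}-\frac Nm\ge\frac12\ln(2N+1)-\frac{g(N-1)}2-\frac12.
\]
Since $g(N-1)\le1$, the claim follows.
\end{proof}

\begin{corollary}\label{cor:size}
Fix $(A,Q,c)$ such that Assumption~\ref{ass} holds for any number of identical sensors. Let $g_1<1$ be the steady-state output error of the Kalman filter of one isolated sensor. Then $\varepsilon^*\ge g_1^2$ for every $m$ and every graph. If $cQc^T>0$, then $\varepsilon^*\to1$ as $m\to\infty$, uniformly over graphs.
\end{corollary}
\begin{proof}
The matrix $mP$ is the stabilizing solution for one sensor and process noise $mQ$. That solution is nondecreasing in the process noise \cite{lancaster}, so $g\ge g_1$. Taking $M_t=I$ in \eqref{eq:mixW} and $\alpha_t=1$ in \eqref{eq:h} gives $\varepsilon^*\le g$. Together with \eqref{eq:floor}, we obtain $g_1^2\le g^2\le\varepsilon^*\le g$. Finally, $1-g\le(1+mcQc^T)^{-1}$.
\end{proof}

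\begin{remark}
A raw measurement has output error $1$. In decibels, a lossless network of identical sensors can therefore at most double the noise reduction of a single sensor. If $cQc^T>0$, a very large one achieves almost no reduction, and each node would do better by ignoring its neighbors.
\end{remark}

\section{Extensions of the Results}\label{sec:ext}
Algorithm~\ref{alg} relays measurements, whereas \cite{yan} synchronizes identical linear systems. We now ask when synchronization can reach $W^*$. Consider protocols
\begin{equation}\label{eq:sync}
\begin{split}
\xi_i(k+1)&=X\xi_i(k)+Yy_i(k+1)\\
&\quad+Z\sum_ja_{ij}\big(\xi_j(k)-\xi_i(k)\big),\\
\breve x_i(k)&=U\xi_i(k),\qquad\xi_i(0)=0,
\end{split}
\end{equation}
of any finite order, with weights $a_{ij}=a_{ji}\ge0$ supported on the edges. For identical sensors, Algorithm~1 of \cite{yan} takes this form once the blocks of its synchronized state are added together.

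A graph is \emph{distance-regular} if, for each $t$, the number of neighbors of $i$ at distance $t$ from $j$ depends only on $d(i,j)$ \cite{bcn}. Complete graphs, rings and hypercubes are examples.

\begin{theorem}\label{thm:sync}
Suppose that the sensors are identical and $\varphi_t\ne0$ for $0\le t\le D$. A lossless protocol \eqref{eq:sync} with $\lim_{k\to\infty}W(k)=W^*$ exists if and only if $\mathcal G$ is distance-regular. In that case, messages of size $D$ suffice.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sync}.
\end{proof}

\begin{remark}[Approximate losslessness]
The cost persists when \eqref{eq:lossless} is slightly violated. Take any distributed estimator, with average $\bar x$, and let $\delta^2=\E\|\bar x-\hat x\|^2$ and $K'=\E[\bar xv(k)^T]$. Only sensor $j$ is affected by $v_j(k)$, so $\E[\breve x_iv_j(k)]$ is $mK_j'$ for $i=j$ and zero otherwise. Bessel's inequality gives $\|K'-K\|_F\le\delta$ and $\frac1m\sum_i\E\|\breve x_i-\bar x\|^2\ge(m-1)\|K'\|_F^2$. Hence, if $\delta\le\|K\|_F$,
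\[
\tr W\ge\tr P+(m-1)(\|K\|_F-\delta)^2.
\]
\end{remark}

\begin{remark}[Several rounds per sample]
The proofs of Theorems~\ref{thm:opt} and \ref{thm:ball} use the graph only to specify who knows $y_j(k-t)$. If $\gamma$ exchanges take place between each measurement and the corresponding estimate, they apply with $\mathcal B_j(\gamma(t+1))$ in place of $\mathcal B_j(t)$. In particular, $W^*\ge P+\sum_j(m/b_j(\gamma)-1)K_jK_j^T$.
\end{remark}

\section{Numerical Example}\label{sec:num}
All values below are evaluated from closed-form expressions.

\subsection{Four different sensors}
The first example of \cite{yan} has $A=\operatorname{diag}(0.9,1.1)$, $Q=0.25I$, and four sensors on a ring. After normalization, the rows of $C$ are $\frac12[1,0]$, $\frac12[0,1]$, $\frac12[1,1]$ and $\frac12[1,-1]$. One finds
\[
P\approx\operatorname{diag}(0.4021,0.5374),\quad\Pi\approx\operatorname{diag}(0.5757,0.9003).
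\]
Adding edges cannot increase $W^*$. On the complete graph, \eqref{eq:Wstar} gives
\begin{align*}
\tr W^*&=\tr(2P-\Pi)+4\sum_j\|K_j\|^2(1+C_j\Pi C_j^T)\\
&\approx2.175.
\end{align*}
On the ring, $\tr W^{\rm d}=\tr(A\Pi A^T+Q)\approx2.056$. In this example, waiting two steps for all the data is better than every lossless estimator.

\subsection{A growing network}
Table~\ref{tab} shows the errors for a random walk with $A=c=1$ and $Q=10^{-3}$ on the complete graph. Here $g^2/(1-g)=mQ$, the first inequality in \eqref{eq:floor} is an equality by \eqref{eq:regular}, and $W^\circ=\Pi/(1+\Pi)$. An isolated sensor has error $0.0311$, which no lossless network of $100$ sensors can match.

\begin{table}[h]
\centering
\caption{Mean square errors for a random walk}\label{tab}
\begin{tabular}{ccccc}
\hline
$m$&$10$&$10^2$&$10^3$&$10^4$\\\hline
Centralized, $P$&0.0095&0.0027&0.0006&0.0001\\
Unconstrained, $W^\circ$&0.0104&0.0037&0.0016&0.0011\\
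Lossless, $W^*$&0.0177&0.0750&0.3822&0.8392\\\hline
\end{tabular}
\end{table}

\subsection{Comparison with an existing algorithm}\label{sec:ring}
Take $A=c=1$ on a ring with unit weights, and choose $Q$ to obtain any given $g\in(0,1)$. Let $\Gamma$ be any stabilizing consensus gain in the algorithm of \cite{yan}; necessarily $0<\Gamma<1$. A Laplacian mode with eigenvalue $\mu>0$ is driven by measurement noise only, through the transfer function
\[
\frac{g(1-z^{-1})}{(1-(1-g)z^{-1})(1-(1-\Gamma\mu)z^{-1})}.
\]
Its steady-state variance is
\[
\frac{2g^2}{(2-g)(2-\Gamma\mu)(g+\Gamma\mu-g\Gamma\mu)}\ge\frac{g^2}{2(g+\mu)}.
\]
The eigenvalues are $4\sin^2(\pi l/m)$, so at least $2\lfloor m\sqrt g/(2\pi)\rfloor$ of them lie in $(0,g]$. Each of these contributes at least $g/(4m)$ to $W-P$. For $m\sqrt g\ge2\pi$, the excess error is therefore at least $g^{3/2}/(8\pi)$. By \eqref{eq:regular}, the optimal excess is at most $g^2(1+\frac12\ln\frac1g)$. The ratio of the two is unbounded as $g\to0$.

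\section{Conclusion}\label{sec:con}
We have found the best distributed estimator whose average is the steady-state Kalman estimate, for independent sensor noises and one hop per sample. For identical sensors, the constraint multiplies the error by at most $(m+1)^2/(4m)$, and it leaves an excess output error of order $g^2$ up to a logarithm. For other nonzero sensors, its relative cost is unbounded over plants. Losslessness is thus useful when the local estimates will later be averaged, but it can be expensive when each sensor must act on its own estimate. The constant $41$ in \eqref{eq:square} has not been optimized, and the best lossless performance under a prescribed message size is not addressed here.

\appendices

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}
\textit{Upper bound.} Let the sensors be identical. Write the Gaussian vectors \eqref{eq:e} as linear functions of a standard Gaussian vector $\theta$, independent of $\mathcal Y_0$ and of the measurement noises in the window. For suitable $T$ and $u_t$,
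\[
x-\tilde x=T\theta,\qquad r_j(t)=u_t^T\theta+v_j(k-t).
\]
Let $N_1=I+m\sum_tu_tu_t^T$. Gaussian conditioning gives
\[
\hat x-\tilde x=TN_1^{-1}\sum_{t,j}u_tr_j(t).
\]
Comparing with \eqref{eq:window} and using $\Sigma>0$, we get $\varphi_t=mTN_1^{-1}u_t$.

Define
\[
mM_t(i,j)=\begin{cases}m-b_i(t)+1,&j=i,\\1,&1\le d(i,j)\le t,\\0,&\text{otherwise}.\end{cases}
\]
These matrices are symmetric with unit row sums, so \eqref{eq:mix} is lossless. Fix $i$ and put $\omega_{jt}=mM_t(i,j)\in[1,m]$ for $j\in\mathcal B_i(t)$. For $p=0,1,2$, let
\[
N_p=I+\sum_{t<D}\sum_{j\in\mathcal B_i(t)}\omega_{jt}^p\,u_tu_t^T.
\]
For $p=1$ this agrees with the earlier definition. Gaussian conditioning on $\mathcal Y_i$ gives $W_i^\circ=TN_0^{-1}T^T$. On the other hand,
\[
\breve x_i-x=TN_1^{-1}\Big(-\theta+\sum_{t<D}\sum_{j\in\mathcal B_i(t)}\omega_{jt}u_tv_j(k-t)\Big),
\]
so $\mom{\breve x_i-x}=TN_1^{-1}N_2N_1^{-1}T^T$.

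We have $\omega^2\le(m+1)\omega-m$ on $[1,m]$, with equality at $\omega=1$. Hence
\[
N_2\le(m+1)N_1-mN_0\le\frac{(m+1)^2}{4m}N_1N_0^{-1}N_1.
\]
The second inequality is $SN_0^{-1}S\ge0$ for $S=(m+1)N_1-2mN_0$. Multiplying by $TN_1^{-1}$ on the left and by its transpose on the right proves \eqref{eq:nodewise}. By Theorem~\ref{thm:opt}, $\kappa\le(m+1)^2/(4m)$.

\textit{Lower bounds.} Let $C$ have no zero row. Take $A=0$ and $Q=qq^T$, and put $s_j=(C_jq)^2$ and $s=\sum_js_j$. Then
\[
\Phi=0,\qquad P=\frac{qq^T}{1+s},\qquad K_j=\frac{(C_jq)\,q}{1+s}.
\]
Only the columns of $H$ with $t=0$ are nonzero. Residuals of different ages are independent, so $\Omega$ is block diagonal with respect to age. Its block $t=0$ is diagonal, with entries $1/(m(1+s_j))$. Also $H\Sigma H^T=Q-P$. Thus \eqref{eq:Wstar} gives, on every graph,
\[
W^*=\frac{1+ms+m\sum_js_j^2-s^2}{(1+s)^2}\,qq^T.
\]
Among the data in $\mathcal Y_j$, only $y_j(k)$ is informative about $x(k)$, so
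\[
W^\circ=\frac1m\sum_j\frac{1}{1+s_j}\,qq^T.
\]

For identical sensors, scale $q$ so that $s_j=1/m$. The two coefficients of $qq^T$ are then $(m+1)/4$ and $m/(m+1)$, and their ratio is $(m+1)^2/(4m)$.

Otherwise, $C_i\ne\pm C_l$ for some $i,l$. By avoiding finitely many hyperplanes, choose $q$ with all $s_j>0$ and $s_i\ne s_l$. Replace $q$ by $\lambda q$ and let $\lambda\to\infty$. The coefficient in $W^*$ tends to $m\sum_js_j^2/s^2-1>0$, while that in $W^\circ$ tends to zero. Hence $\kappa=\infty$.

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
Take $M_0=I$ and $\nu_0=0$. For $t\ge1$, we arrange the vertices in lists, average over windows in each list, and then repair the row sums.

\textit{Step 1: paths.} We use the long-path decomposition \cite{bender} of a rooted spanning tree. The height of a vertex is its largest distance to a descendant in the tree. Join each non-leaf vertex to one child of largest height. This partitions the vertices into downward paths. Write $\ell$ for the number of vertices of a path, so that $\sum\ell=m$. The top vertex of a path has height $\ell-1$, and its parent, if any, lies on a longer path. The path through the root has $\ell>D/2$.

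Fix $1\le t<D$. Call a path \emph{long} if $\ell>t/2$ and \emph{short} otherwise, and let $n_t$ be the number of long paths. The root path is long, and all ancestors of a vertex on a long path lie on long paths.

For $u$ on a long path, let its \emph{bundle} consist of $u$ and the subtrees of those children of $u$ that lie on short paths. The bundles partition the vertices. The \emph{depth} of a vertex in this bundle is its tree distance to $u$. The largest depth $L_u$ is either zero or the size $\ell$ of a short path attached to $u$. Therefore
\begin{equation}\label{eq:bundles}
L_u\le\frac t2,\qquad\sum_uL_u^2\le S_t\triangleq\sum_{\text{short paths}}\ell^2.
\end{equation}

\textit{Step 2: lists.} Give the vertices of each bundle ranks $0,1,2,\dots$ in order of nondecreasing depth. The vertex of rank $a$ has depth at most $\min\{a,L_u\}$. Place the bundle in a row from the outside inwards, alternating between the left and right ends. The vertex of rank $a$ then has at least $\lfloor a/2\rfloor$ members of its bundle on each side. For each long path, concatenate these rows in the order of the path to form a list.

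For a vertex $i$ of rank $a$, let
\[
\chi_i=\max\{0,\operatorname{depth}(i)-\lfloor a/2\rfloor\}.
\]
The sum of $\chi_i$ over the bundle of $u$ is at most
\[
\sum_{a=0}^{2L_u-1}\big(\min\{a,L_u\}-\lfloor a/2\rfloor\big)=\frac{L_u(L_u+1)}2\le L_u^2.
\]
Hence $\sum_i\chi_i\le S_t$.

Suppose that $i$ and $j$ are $p$ positions apart in one list. If they share a bundle, then $d(i,j)\le t$ by \eqref{eq:bundles}. Otherwise, let their ranks be $a,a'$, and let their bundles be $q\ge1$ steps apart along the path. Then $p\ge q+\lfloor a/2\rfloor+\lfloor a'/2\rfloor$, so
\begin{equation}\label{eq:dist}
d(i,j)\le\operatorname{depth}(i)+q+\operatorname{depth}(j)\le p+\chi_i+\chi_j.
\end{equation}

\textit{Step 3: windows.} Call an ordered pair $(i,j)$, with $i=j$ allowed, \emph{near} if $i$ and $j$ lie in one list at most $t$ positions apart. Call it \emph{good} if also $d(i,j)\le t$. Counting by offset shows that there are at least $(2t+1)m-t(t+1)n_t$ near pairs.

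By \eqref{eq:dist}, a near pair that is not good has
\[
t-2\max\{\chi_i,\chi_j\}<p\le t.
\]
Each $i$ has at most $4\chi_i$ such partners $j$ with $\chi_j\le\chi_i$. So at most $8S_t$ ordered near pairs are not good.

Let $M'$ have entry $1/(2t+1)$ at each good pair and zero elsewhere. It is symmetric, has at most $2t+1$ nonzero entries per row, and satisfies $\|M'\|_F^2\le m/(2t+1)$. Write its $i$th row sum as $1-f_i$. Then $0\le f_i\le1$ and
\begin{equation}\label{eq:F}
F\triangleq\sum_if_i\le\frac{t(t+1)n_t+8S_t}{2t+1}.
\end{equation}

\textit{Step 4: repair.} Put $s=\lfloor t/4\rfloor$. Choose a maximal set of centers at pairwise distance greater than $2s$ in $\mathcal G$, and assign each vertex to a nearest center. Any two vertices of a resulting cell are within distance $4s\le t$. Each cell contains the ball of radius $s$ around its center. Since $\mathcal G$ is connected and $m>s$, it has at least $s+1>t/4$ vertices.

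For a cell $\mathcal C$, let $F_{\mathcal C}=\sum_{i\in\mathcal C}f_i$ and set
\[
M''(i,j)=\frac{f_i+f_j}{|\mathcal C|}-\frac{F_{\mathcal C}}{|\mathcal C|^2},\qquad i,j\in\mathcal C.
\]
Let $M''$ vanish between different cells. It is symmetric with row sums $f_i$, so $M_t=M'+M''$ is a mixing matrix. Direct expansion gives
\[
\|M''\|_F^2=\sum_{\mathcal C}\Big(\frac2{|\mathcal C|}\sum_{i\in\mathcal C}f_i^2-\frac{F_{\mathcal C}^2}{|\mathcal C|^2}\Big)\le\frac{8F}t.
\]
Since $0\le M'(i,j)\le1/(2t+1)$, dropping the negative term of $M''$ gives
\[
\sum_{i,j}M'(i,j)M''(i,j)\le\frac{2F}{2t+1}\le\frac Ft.
\]
Hence $\|M_t\|_F^2\le m/(2t+1)+\nu_t$ with $\nu_t\triangleq10F/t$. By \eqref{eq:F},
\[
\nu_t\le\frac{20}3n_t+\frac{40S_t}{t^2}.
\]

\textit{Step 5: summation.} A path with $\ell$ vertices is long for $t<2\ell$ and short for $t\ge2\ell$. Its total contribution to the last bound is at most
\[
\frac{40\ell}3+40\ell^2\sum_{t\ge2\ell}\frac1{t^2}\le\frac{40\ell}3+\frac{40\ell^2}{2\ell-1/2}\le40\ell.
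\]
Summing over the paths gives $\sum_t\nu_t\le40m$.

\section{Proof of Theorem~\ref{thm:sync}}\label{app:sync}
Let $\mathcal A_t$ be the $0$--$1$ matrix of pairs at distance $t$, and let $\mathcal L$ be the Laplacian of the weights $a_{ij}$.

\textit{Sufficiency.} Use unit weights. A distance-regular graph is ball-regular, and $\mathcal A_t$ is a polynomial of degree $t$ in $\mathcal A_1$ \cite{bcn}, hence in $\mathcal L$. So the ball-averaging matrices $M_t$, $0\le t\le D$, are polynomials of degree $t$ in $\mathcal L$, with $M_D=\one\one^T/m$. Set $y(s)=0$ and $\hat x(s)=0$ for $s\le0$, and consider
\[
\breve x_i(k)=\Phi^D\hat x(k-D)+\sum_{t<D}\varphi_t[M_ty(k-t)]_i.
\]
This estimator is lossless for all $k$. For $k\ge D$ it equals \eqref{eq:mix}, because the rows of $M_t$ sum to one. It is therefore optimal by Lemma~\ref{lem:mix}.

Let sensor $i$ store $\hat x(k-D)$ and the numbers $[\mathcal L^ay(k-t)]_i$ for $0\le a\le t\le D$. The entry $a=t=0$ is the new measurement, and entries with $a<t$ are obtained by a delay. Entries with $a=t\ge1$ are obtained by applying $\mathcal L$ to the previous entries with $a=t<D$, which form a message of size $D$. Finally,
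\[
\hat x(k-D)=\Phi\hat x(k-D-1)+\varphi_0[M_Dy(k-D)]_i.
\]
This is a protocol of the form \eqref{eq:sync}.

\textit{Necessity.} Iterating \eqref{eq:sync} gives
\[
\breve x_i(k)=\sum_{t<k}\sum_jG_t(i,j)y_j(k-t).
\]
Here $G_t(i,j)=[\psi_t(\mathcal L)]_{ij}\in\mathbb{R}^n$, where the vector polynomial $\psi_t(\mu)=U(X-\mu Z)^tY$ is applied to $\mathcal L$ componentwise. The array $G_t$ is symmetric, and all its row and column sums equal $\psi_t(0)$. The measurements have a positive definite joint covariance, so losslessness forces $\psi_t(0)=\varphi_t$. The signal then cancels:
\begin{equation}\label{eq:noiseonly}
\breve x_i(k)-\hat x(k)=\sum_{t<k}\sum_j\Big(G_t(i,j)-\frac{\varphi_t}m\Big)v_j(k-t).
\end{equation}
Thus $W(k)$ is nondecreasing. If its limit is $W^*$, Theorem~\ref{thm:opt} shows that $\breve x_i=x_i^*$ at $k=D+1$.

At this instant, take $0\le t\le D$ and $i,i'\in\mathcal B_j(t)$. Both sensors know $y_j(k-t)$, so \eqref{eq:zeta} gives
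\[
\E[(\breve x_i-\breve x_{i'})y_j(k-t)]=0.
\]
By \eqref{eq:noiseonly}, the left side is $G_t(i,j)-G_t(i',j)$. Hence $G_t(i,j)=\varphi_t/b_j(t)$ for $i\in\mathcal B_j(t)$. Outside this ball it vanishes, since $\deg\psi_t\le t$.

As $\varphi_t\ne0$, symmetry gives $b_i(t)=b_j(t)$ for adjacent $i,j$ and $t\ge1$. So $\mathcal G$ is ball-regular, and in particular regular. Moreover, $\mathcal A_0+\dots+\mathcal A_t$ is a polynomial of degree at most $t$ in $\mathcal L$ for each $t\le D$. The case $t=1$ shows that $\mathcal L$ is an affine function of $\mathcal A_1$. Consequently each $\mathcal A_t$ is a polynomial of degree at most $t$ in $\mathcal A_1$.

The matrices $\mathcal A_0,\dots,\mathcal A_D$ are linearly independent, so they span all polynomials of degree at most $D$ in $\mathcal A_1$. Their span thus contains $\mathcal A_1\mathcal A_t$ for $t<D$. By regularity it also contains
\[
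\mathcal A_1\mathcal A_D=\mathcal A_1\one\one^T-\sum_{t<D}\mathcal A_1\mathcal A_t.
\]
Therefore $[\mathcal A_1\mathcal A_t]_{ij}$, which counts the neighbors of $i$ at distance $t$ from $j$, depends only on $t$ and $d(i,j)$. The graph is distance-regular.

\begin{thebibliography}{99}
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{olfati} R. Olfati-Saber, ``Distributed Kalman filtering for sensor networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007.
\bibitem{battistelli} G. Battistelli and L. Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{mo} Y. Mo and E. Garone, ``Secure dynamic state estimation via local estimators,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{marelli} D. Marelli, T. Sui, and M. Fu, ``Distributed Kalman estimation with decoupled local filters,'' arXiv:2009.05799, 2020.
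\bibitem{yan} J. Yan, X. Yang, Y. Mo, and K. You, ``A distributed implementation of steady-state Kalman filter,'' arXiv:2101.10689, 2021.
\bibitem{yan2} J. Yan, Y. Mo, and H. Ishii, ``A framework for distributed estimation with reduced communication via event-based strategies,'' arXiv:2204.03364, 2022.
\bibitem{carli} R. Carli, A. Chiuso, L. Schenato, and S. Zampieri, ``Distributed Kalman filtering based on consensus strategies,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.
\bibitem{bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{monnoyer} C. Monnoyer de Galland and J. M. Hendrickx, ``Fundamental performance limitations for average consensus in open multi-agent systems,'' arXiv:2004.06533, 2020.
\bibitem{carpentiero} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
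\bibitem{lichtendahl} K. C. Lichtendahl, Y. Grushka-Cockayne, and P. E. Pfeifer, ``The wisdom of competitive crowds,'' \emph{Oper. Res.}, vol.~61, 2013.
\bibitem{huo} Z. Huo and M. Pedroni, ``A single-judge solution to beauty contests,'' \emph{Amer. Econ. Rev.}, vol.~110, 2020.
\bibitem{radner} R. Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol.~33, 1962.
\bibitem{horvitz} D. G. Horvitz and D. J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, vol.~47, 1952.
\bibitem{tukey} J. W. Tukey, ``Approximate weights,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{marshall} A. W. Marshall and I. Olkin, ``Matrix versions of the Cauchy and Kantorovich inequalities,'' \emph{Aequationes Math.}, vol.~40, 1990.
\bibitem{rogosinski} W. Rogosinski, ``On the coefficients of subordinate functions,'' \emph{Proc. London Math. Soc.}, vol.~48, 1943.
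\bibitem{lancaster} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\bibitem{bcn} A. E. Brouwer, A. M. Cohen, and A. Neumaier, \emph{Distance-Regular Graphs}. Springer, 1989.
\bibitem{bender} M. A. Bender and M. Farach-Colton, ``The level ancestor problem simplified,'' \emph{Theoret. Comput. Sci.}, vol.~321, 2004.
\end{thebibliography}
\end{document}
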